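\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{Attacks on Perception-Based Control Systems:\\ A Short Proof of Attackability and\\ the Limits of Its Time Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khazraei, Pfister and Pajic gave conditions under which a perception-based control system is $(\epsilon,\alpha)$-attackable: a sensor attack stays $\epsilon$-stealthy from every detector, and the state reaches norm $\alpha$. We give a short proof of their main theorem, with an explicit $\epsilon<1$ valid for all time. It needs only a Lipschitz plant, nondegenerate Gaussian process noise, and a causal state estimate with bounded error. The state shown to the controller obeys the attack-free closed loop with shifted noise, so one change of measure replaces the stability analysis.

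The theorem as stated sets no deadline for reaching norm $\alpha$, and that part of it follows from the noise alone. The original proof also asserts a deadline. We give a system, started at rest, that satisfies all the hypotheses and on which no attack meets that deadline with the asserted probability. We then prove two deadline bounds under an incremental instability condition. The first loses $\epsilon$ in probability and needs no closed-loop stability. The second loses nothing, and needs the original smoothness and stability margin together with a small initial offset.
\end{abstract}

\section{Introduction}

A controller that acts on camera images and physical sensors knows the plant only through those data. An attacker who alters them can display a well-behaved state while the true state drifts away. The security question is whether this can be done so that no anomaly detector (AD) performs much better than a guess.

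The main theorem of Khazraei, Pfister and Pajic \cite[Theorem~2]{kpp} answers this question for nonlinear plants. Their attacker displays a \emph{fake state} $e_t$, equal to the true state minus a growing offset. Their proof compares $e_t$ with the attack-free state $x_t$. It expands $e_t-x_t$ by the mean value theorem, bounds it with a Lyapunov perturbation lemma, and inserts the bound into a chain of Kullback--Leibler (KL) inequalities.

For stealthiness this comparison can be skipped. The fake state solves the \emph{same} recursion as $x_t$, with the process noise shifted by an amount known one step ahead. A detector therefore has no more power than a test for that shift, and the size of the shift is bounded by the Lipschitz constant of the plant and the attacker's estimation error.

\subsection{Related Work}

Replay and false-data injection attacks on linear systems were studied in \cite{replay,fdi}. Bai, Pasqualetti and Gupta \cite{bai} measured stealthiness against arbitrary detectors by KL divergence. The model, the offset recursion and the fake state used below are those of \cite{kpp}. The closest other proofs are those of Khazraei and Pajic \cite{kp22,kp23}, which also bound the distance between two trajectories and so assume incremental stability of the closed loop. Our escape condition is a finite-time form of their incremental instability.

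Our tools are classical. Lemma~\ref{lem:shift} combines a discrete form of Girsanov's change of measure \cite{girsanov} with the Bretagnolle--Huber inequality \cite{bh}, and we prove it in full. Girsanov's theorem has been used to quantify stealthiness in continuous time by Patil et al.\ \cite{patil} and by Zhou and Hu \cite{zhou}. The norm in the Appendix follows the Rota--Strang idea of taking a supremum along an orbit \cite{rota}.

\subsection{Paper Contribution and Organization}

First, we prove \cite[Theorem~2]{kpp} as stated (Corollary~\ref{cor:kpp}). The whole proof consists of Lemma~\ref{lem:shift} and parts (i) and (ii) of Theorem~\ref{thm:main}. It uses no Lyapunov function and no derivatives.

Second, we examine the deadline that appears in the original proof but not in the statement. We do not prove it under the original hypotheses, because it is false there (Proposition~\ref{prop:ex}). Theorem~\ref{thm:main}(iii) and Theorem~\ref{thm:deadline} give valid versions under the escape condition. The other attack strategy of \cite{kpp} is not treated.

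Section~\ref{sec:pre} proves the lemma, and Section~\ref{sec:model} describes the model. Section~\ref{sec:main} contains the theorems, and Section~\ref{sec:ex} the counterexample.

\section{Preliminaries}\label{sec:pre}

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $B_r$ for the closed ball of radius $r$ about $0$. All maps are Borel. The total variation distance is $TV(\mathbf P,\mathbf Q)=\sup_S|\mathbf P(S)-\mathbf Q(S)|$. It cannot increase when the same map, or the same Markov kernel, is applied to both laws.

The filtration $(\F_t)$ records everything that has happened by time $t$. For $t\ge-1$, the noise pair $(w_t,v_{t+1})$ is $\F_{t+1}$-measurable and independent of $\F_t$. Its law is $\mathcal N(0,\Sigma_w)\otimes\mathcal N(0,\Sigma_v)$. As in \cite{kpp}, $\Sigma_w$ is invertible.

\subsection*{Shifting Gaussian Noise}

\begin{lemma}\label{lem:shift}
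Let $\xi$ be $\F_{-1}$-measurable. Let each $\Delta_t$ be $\F_t$-measurable, with $\sum_{t=-1}^{T-1}\Delta_t^\top\Sigma_w^{-1}\Delta_t\le\mu^2$ for a constant $\mu$. Then the laws of
\begin{align*}
U&=\big(\xi,(w_t,v_{t+1})_{t=-1}^{T-1}\big),\\
\tilde U&=\big(\xi,(w_t+\Delta_t,v_{t+1})_{t=-1}^{T-1}\big)
\end{align*}
are within total variation distance $\sqrt{1-e^{-\mu^2/2}}$.
\end{lemma}

\begin{proof}
Let $g$ be the density of $w_t$, and put
\[
Z=\prod_{t=-1}^{T-1}\frac{g(w_t+\Delta_t)}{g(w_t)}.
\]
Given $\F_t$, the vector $\Delta_t$ is fixed, and weighting by the $t$-th factor gives $w_t+\Delta_t$ the density $g$. Integrating out $t=T-1,\dots,-1$ in turn yields $\E[Z\mathbf 1_{\tilde U\in S}]=\Prob(U\in S)$ for every measurable $S$. In particular $\E Z=1$, and the distance is at most $\frac12\E|1-Z|$. Next,
\[
\log Z=-\sum_t\Big(\Delta_t^\top\Sigma_w^{-1}w_t+\tfrac12\Delta_t^\top\Sigma_w^{-1}\Delta_t\Big)
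\]
has mean at least $-\mu^2/2$. Jensen's inequality gives $\E\sqrt Z\ge e^{-\mu^2/4}$. By Cauchy--Schwarz,
\begin{align*}
\tfrac12\E|1-Z|&=\tfrac12\E\big[|1-\sqrt Z|(1+\sqrt Z)\big]\\
&\le\sqrt{1-(\E\sqrt Z)^2}\le\sqrt{1-e^{-\mu^2/2}}.\qedhere
\end{align*}
\end{proof}

\section{Modeling the Control System and the Attacks}\label{sec:model}

\subsection{Plant and Perception Model}

Following \cite{kpp}, the plant has state $x_t\in\R^n$, image $z_t$ and physical measurement $y_t$, with
\begin{equation}\label{eq:plant}
\begin{gathered}
x_{t+1}=f(x_t)+Bu_t+w_t,\qquad f(0)=0,\\
z_t=G(x_t),\qquad y_t=C_sx_t+v_t .
\end{gathered}
\end{equation}
It starts at time $-1$ or earlier, possibly in the infinite past.

\begin{definition}\label{def:U}
We write $f\in\mathcal U_\rho$, with initial point $s_0\ne0$, if every solution of $s_{t+1}=f(s_t)+d_t$ with $\|d_t\|\le\rho$ that starts at $s_0$ is unbounded. Then $T_f(a,s_0)$ is the least time by which every such solution has reached norm at least $a$.
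\end{definition}

The quantifier over $(d_t)$ is implicit in \cite[Definition~2]{kpp}, and we take the one used in the proofs there. For continuous $f$, the time $T_f(a,s_0)$ is finite, because the open sets $\{(d_k):\|s_t\|>a\}$, $t\ge0$, cover the compact space $B_\rho^{\mathbb N}$.

\subsection{Control Unit}

The controller receives data $(z_t^c,y_t^c)$ and applies $u_t=\pi(z_t^c,y_t^c)$. Put $\Pi(x,v)=\pi(G(x),C_sx+v)$ and $h(x,v)=f(x)+B\Pi(x,v)$. Without an attack,
\begin{equation}\label{eq:loop}
x_{t+1}=h(x_t,v_t)+w_t .
\end{equation}
Attack-free performance is measured by
\[
\delta(T,b_x,b_v)=\Prob\big(\|x_t\|\le b_x,\ \|v_t\|\le b_v\ \ \forall\,0\le t\le T\big).
\]
The next assumption is among the hypotheses of \cite{kpp}. Our proofs use it only for Theorem~\ref{thm:deadline}.

\begin{assumption}\label{ass:V}
We have $h(0,0)=0$. There are a differentiable function $V$ and positive constants $d,c_1,\dots,c_4$ such that, for $x\in B_d$,
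\begin{gather*}
c_1\|x\|^2\le V(x)\le c_2\|x\|^2,\qquad \|\nabla V(x)\|\le c_4\|x\|,\\
V(h(x,0))-V(x)\le-c_3\|x\|^2 .
\end{gather*}
\end{assumption}

An AD at time $t$ is any test based on the data received up to $t$. This includes the ADs of \cite{kpp}, which see images only through a perception map.

\subsection{Attack Modeling}

From time $0$ on, the attacker chooses $(z_t^c,y_t^c)$. It knows the model and has an $\F_t$-measurable estimate $\hat x_t=x_t^a+\zeta_t$ of the true state $x_t^a$, with $\|\zeta_t\|\le b_\zeta$. The attack-free trajectory $x_t$ is driven by the same noise, and $x_0^a=x_0$. Let
\[
\tau_\alpha=\inf\{t\ge0:\|x_t^a\|\ge\alpha\}.
\]

\begin{definition}\label{def:att}
An attack is \emph{$\epsilon$-stealthy} if, for every $t\ge0$ and every AD, the detection probability exceeds the false-alarm probability by at most $\epsilon$. The system is \emph{$(\epsilon,\alpha)$-attackable with probability $p$} if some $\epsilon$-stealthy attack has $\Prob(\tau_\alpha<\infty)\ge p$.
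\end{definition}

These are the notions of \cite[Definitions~3 and~4]{kpp}. An attack is $\epsilon$-stealthy whenever the laws of the received data, with and without it, are within total variation distance $\epsilon$.

\section{Conditions for $(\epsilon,\alpha)$-Attackability}\label{sec:main}

\subsection{Attack Using an Estimate of the Plant State}

Fix an offset $s_0\neq0$ and a horizon $T\ge0$. For $0\le t\le T$ the attacker runs Strategy~I of \cite{kpp}:
\begin{equation}\label{eq:attack}
\begin{gathered}
e_t=x_t^a-s_t,\qquad z_t^c=G(e_t),\qquad y_t^c=C_se_t+v_t,\\
s_{t+1}=f(\hat x_t)-f(\hat x_t-s_t).
\end{gathered}
\end{equation}
After time $T$, it samples the remaining data from their attack-free conditional law, given the data delivered so far. Remark~\ref{rem:cont} gives alternatives that need no noise model.

\begin{definition}\label{def:esc}
Given $\alpha,b_x>0$ and $b\ge0$, the offset $s_0$ \emph{escapes by time $T$} if, for all $a_0,\dots,a_{T-1}\in B_{b_x+b+b_\zeta}$, the recursion
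\begin{equation}\label{eq:esc}
s_{t+1}=f(a_t+s_t)-f(a_t)
\end{equation}
has $\|s_t\|\ge\alpha+b_x+b$ for some $t\le T$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $f$ be Lipschitz with constant $L_f$, and put
\begin{equation}\label{eq:eps}
\begin{gathered}
\mu^2=\lambda_{\max}(\Sigma_w^{-1})\big(\|s_0\|^2+4TL_f^2b_\zeta^2\big),\\
\epsilon=\sqrt{1-e^{-\mu^2/2}}<1 .
\end{gathered}
\end{equation}
The attack above has the following properties.
\begin{enumerate}
\item[(i)] It is $\epsilon$-stealthy.
\item[(ii)] $\Prob(\tau_\alpha<\infty)=1$ for every $\alpha>0$.
\item[(iii)] If $s_0$ escapes by time $T$, then
\[
\Prob(\tau_\alpha\le T)\ge\delta(T,b_x,b_v)-\epsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $0\le t<T$, the controller applies $\Pi(e_t,v_t)$, and $\hat x_t-s_t=e_t+\zeta_t$. Subtracting $s_{t+1}$ from $x_{t+1}^a$ gives
\begin{equation}\label{eq:key}
e_{t+1}=h(e_t,v_t)+w_t+\Delta_t,
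\end{equation}
where
\begin{equation}\label{eq:Delta}
\Delta_t=[f(e_t+\zeta_t)-f(e_t)]-[f(x_t^a+\zeta_t)-f(x_t^a)].
\end{equation}
Thus $\Delta_t$ is $\F_t$-measurable and $\|\Delta_t\|\le2L_fb_\zeta$. Equation \eqref{eq:key} also holds for $t=-1$, with $e_{-1}=x_{-1}$ and $\Delta_{-1}=-s_0$.

Apply Lemma~\ref{lem:shift}, taking for $\xi$ the states and sensor noise up to time $-1$. By \eqref{eq:loop} and \eqref{eq:key}, a single map sends $U$ to the attack-free states and data up to time $T$, and sends $\tilde U$ to the fake states and delivered data. Their laws are therefore within distance $\epsilon$. In both cases the later data come from the earlier data through the same kernel, so the bound holds for all time.

(ii) Given $\F_t$, the first coordinate of $x_{t+1}^a$ is Gaussian with variance $(\Sigma_w)_{11}>0$. Whatever its mean, its modulus is at least $\alpha$ with probability at least $p=\Prob(w_{0,1}\ge\alpha)>0$. Hence $\Prob(\tau_\alpha>k)\le(1-p)^k\to0$.

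(iii) The offset obeys \eqref{eq:esc} with $a_t=e_t+\zeta_t$, and $\|x_t^a\|\ge\|s_t\|-\|e_t\|$. The escape condition therefore gives
\begin{equation}\label{eq:impl}
\max_{0\le t\le T}\|e_t\|\le b_x+b\quad\Longrightarrow\quad\tau_\alpha\le T .
\end{equation}
With $x_t$ in place of $e_t$, the event on the left has probability at least $\delta(T,b_x,b_v)$. By the proof of (i), replacing $x_t$ by $e_t$ costs at most $\epsilon$.
\end{proof}

To state the theorem of \cite{kpp}, suppose that the derivatives $f'$ and $\Pi'$ are Lipschitz, with constants $L_f'$ and $L_\Pi'$. For $\phi>0$ put
\begin{gather*}
L_1=L_f'(b_x+2b_\zeta+\phi),\qquad L_3=L_\Pi'(b_x+\phi+b_v),\\
L_2=\min\{2L_f,\,L_f'(\alpha+b_x+b_\zeta)\},\\
\eta=c_3/c_4-L_1-L_3\|B\|,\qquad\kappa=\sqrt{c_2/c_1}.
\end{gather*}

\begin{corollary}[Theorem 2 of \cite{kpp}]\label{cor:kpp}
Let Assumption~\ref{ass:V} hold, and let $f$, $f'$ and $\Pi'$ be Lipschitz. Suppose that $\eta>0$ and $L_2b_\zeta<\eta\theta d/\kappa$ for some $\theta\in(0,1)$, and that
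\[
b=\frac{\kappa L_2b_\zeta}{\eta\theta}<\phi .
\]
Suppose also that $f\in\mathcal U_\rho$ for $\rho=2L_f(b_x+b+b_\zeta)$, with an initial point $s_0\in B_\phi$. Put $T=T_f(\alpha+b+b_x,s_0)$. Then the system is $(\epsilon,\alpha)$-attackable with probability $\delta(T,b_x,b_v)$ for some $\epsilon>0$.
\end{corollary}

\begin{proof}
Parts (i) and (ii) of Theorem~\ref{thm:main} give this with the $\epsilon<1$ of \eqref{eq:eps}, and with probability $1\ge\delta(T,b_x,b_v)$.
\end{proof}

Part (iii) also applies under these hypotheses. Indeed, \eqref{eq:esc} differs from $f(s_t)$ by at most $2L_f\|a_t\|\le\rho$, so $s_0$ escapes by time $T$.

Part (ii) does not use the attack at all. It holds because Definition~\ref{def:att} sets no deadline, and it says nothing useful about speed. Section~\ref{sec:ex} shows that under the hypotheses of Corollary~\ref{cor:kpp} an appeal to the noise cannot be avoided.

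\begin{remark}\label{rem:cont}
If $b_\zeta=0$ or $f$ is linear, then $\Delta_t=0$ for $t\ge0$. The attacker can then run \eqref{eq:attack} forever, and (i) holds with $\mu^2=\lambda_{\max}(\Sigma_w^{-1})\|s_0\|^2$. In these cases $\epsilon\to0$ as $s_0\to0$, whatever the controller.

In general, the attacker may instead stop after time $T$. This adds one last shift $\Delta_T=f(x_T^a)-f(e_T)$, of norm at most $L_f^{T+1}\|s_0\|$. Then (i) holds with a larger $\epsilon$, still below $1$, so Corollary~\ref{cor:kpp} does not require the attacker to know the noise covariances.
\end{remark}

\subsection{Meeting the Deadline with Probability $\delta$}

Closed-loop stability removes the loss of $\epsilon$ in part (iii), provided that the initial offset is small. The margin $\eta$ is the one used in \cite{kpp}.

\begin{theorem}\label{thm:deadline}
Let Assumption~\ref{ass:V} hold, and let $f$, $f'$ and $\Pi'$ be Lipschitz. Suppose that $\eta>0$, that
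\begin{equation}\label{eq:b}
\kappa\max\{\|s_0\|,\,L_2b_\zeta/\eta\}\le b\le\phi,
\end{equation}
and that $s_0$ escapes by time $T$. Then the attack of Theorem~\ref{thm:main} satisfies $\Prob(\tau_\alpha\le T)\ge\delta(T,b_x,b_v)$.
\end{theorem}

The proof is in the Appendix. Corollary~\ref{cor:kpp} does not depend on it.

\begin{remark}\label{rem:gap}
The deadline argument in \cite{kpp} uses $\|e_t-x_t\|\le b$ for all $0\le t\le T$, but derives it only after a transient. At $t=0$ it reads $\|s_0\|\le b$, which Definition~\ref{def:U} rules out. If $\|f(s_0)\|\le\rho$, then $d_0=-f(s_0)$ sends the orbit to the fixed point $0$. Hence $L_f\|s_0\|>\rho$, that is,
\[
\|s_0\|>2(b_x+b+b_\zeta).
\]
So \eqref{eq:b} cannot simply be added to the hypotheses of Corollary~\ref{cor:kpp}.

This is why we use the weaker escape condition, which allows the small offsets for which our deadline bounds are informative. For example, if $f$ is linear with spectral radius above $1$, then arbitrarily small offsets escape in finite time. The same holds if $\|f(x)-f(y)\|\ge\lambda\|x-y\|$ for all $x,y$ and some $\lambda>1$.
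\end{remark}

\section{A Counterexample to the Deadline}\label{sec:ex}

The proof in \cite{kpp} asserts that, under the hypotheses of Corollary~\ref{cor:kpp}, the state reaches norm $\alpha$ by time $T$ with probability $\delta(T,b_x,b_v)$. In the following example, no attack achieves this, stealthy or not.

Write $x=(p,q)\in\R^2$, and let
\begin{gather*}
f(p,q)=\big(3\tanh p,\ q+(3\tanh p-1)\tanh q\big),\\
B=(1,0)^\top,\qquad G(x)=x,\qquad\pi(z,y)=-3\tanh z_1 .
\end{gather*}
Take $C_s=I$, $\Sigma_w=\Sigma_v=\sigma^2I$, $b_\zeta=0$ and $\alpha=7$. The plant starts at rest, with $x_{-1}=0$.

\begin{proposition}\label{prop:ex}
This system satisfies the hypotheses of Corollary~\ref{cor:kpp}, with constants and a time $T$ that do not depend on $\sigma$. As $\sigma\to0$, we have $\delta(T,b_x,b_v)\to1$. However, for each fixed $k$, $\Prob(\tau_\alpha\le k)\to0$ uniformly over all sensor attacks.
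\end{proposition}

\begin{proof}
The maps $f$ and $\Pi$ have bounded first and second derivatives. The closed-loop map $h$ vanishes at the origin, as does its derivative. So Assumption~\ref{ass:V} holds on a small ball with $V(x)=\|x\|^2$ and $(c_1,c_2,c_3,c_4)=(1,1,\frac12,2)$. Choose $\phi,b_x,b_v>0$ so small that $\eta>0$. Since $b_\zeta=0$, we have $b=0$, and the inequalities involving $\theta$ hold.

Pick $s_0\in B_\phi$ with both coordinates positive. The map $f$ preserves the open positive quadrant, and $3\tanh p\ge2p$ on $[0,1]$. Hence, at some step $j$, the orbit of $s_0$ has $p>1$ and $q=2q_*$ for some $q_*>0$. By continuity, for small $\rho$ every perturbed orbit lies in $\{p\ge1,\ q\ge q_*\}$ at step $j$. If also $\rho\le\frac12\tanh q_*$, the orbit stays in this region, and $q$ grows by at least $\frac12\tanh q_*$ per step. Thus $f\in\mathcal U_\rho$ for all small $\rho$. Decrease $b_x$ until $\rho=2L_fb_x$ is that small. None of these choices involves $\sigma$.

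Under any attack, $|u_t|\le3$, and so
\[
|p_{t+1}^a|\le6+\|w_t\|,\qquad|q_{t+1}^a|\le5|q_t^a|+\|w_t\| .
\]
Put $W_k=(1+5^{k+1})\max_{-1\le t<k}\|w_t\|$. Then $\|x_t^a\|\le6+W_k$ for $0\le t\le k$. Without an attack, the control cancels $3\tanh p$, and the same estimate gives $\|x_t\|\le W_k$. Both limits follow, because $W_k$ and the sensor noise tend to $0$ in probability.
\end{proof}

The hypotheses provide a divergent orbit near the origin, but they do not make it reachable through the input. Here the attacker cannot move the state off the line $q=0$, and with $\sigma=0$ the state never reaches norm $\alpha$. Any proof of Corollary~\ref{cor:kpp} must therefore rely on the noise to produce the excursion.

\section{Conclusion}

The fake state of \cite{kpp} is the attack-free closed loop driven by shifted noise. For a Lipschitz plant with nondegenerate Gaussian process noise and a bounded estimation error, this identity gives stealthiness for any controller, and the attackability theorem follows. The original hypotheses do not give a deadline independent of the noise level. Under the escape condition, the deadline is met with probability at least $\delta-\epsilon$, and with probability at least $\delta$ under the further hypotheses of Theorem~\ref{thm:deadline}.

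\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:deadline}}

We first construct a norm in which the linearized closed loop contracts. Let $A=\partial_xh(0,0)$ and $c=\min\{c_2,c_4/2\}$. Integrating the gradient bound shows that $V(x)\le c\|x\|^2$ on $B_d$.

Fix $k\ge0$ and $x\in\R^n$. Sum the decrease of $V$ over $k$ steps of the noiseless orbit of $\lambda x$, divide by $\lambda^2$, and let $\lambda\to0$. This gives
\[
N_k(x)^2:=c_3\sum_{t=0}^{k-1}\|A^tx\|^2+c_1\|A^kx\|^2\le c\|x\|^2 .
\]
Thus $N=\sup_kN_k$ is a norm with $\sqrt{c_1}\|x\|\le N(x)\le\sqrt c\,\|x\|$. The case $k=1$ shows that $c_3\le c$, so $\eta\le\frac12$.

Since $N_k(Ax)^2+c_3\|x\|^2=N_{k+1}(x)^2$, we have $N(Ax)^2\le N(x)^2-c_3\|x\|^2$. Using $2c\le c_4$, we get for $x\ne0$
\begin{equation}\label{eq:N}
N(Ax)\le N(x)-\frac{c_3\|x\|^2}{2N(x)}\le N(x)-\sqrt c\,\frac{c_3}{c_4}\|x\| .
\end{equation}
The outer inequality also holds at $x=0$.

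Now work on the event that defines $\delta(T,b_x,b_v)$, and suppose for a contradiction that $\tau_\alpha>T$. Put $r_t=e_t-x_t$. We show by induction that $N(r_t)\le\sqrt{c_1}\,b$, and hence $\|r_t\|\le b$, for $0\le t\le T$. For $r_0=-s_0$ this follows from \eqref{eq:b}.

Assume the bound at some $t<T$. The segment from $x_t$ to $e_t$ lies in $B_{b_x+\phi}$. On that segment,
\[
\|\partial_xh(\cdot,v_t)-A\|\le L_f'(b_x+\phi)+L_3\|B\| .
\]
Also $\|s_t\|\le\alpha+b_x+\|r_t\|$, so \eqref{eq:Delta} gives
\[
\|\Delta_t\|\le b_\zeta\min\{2L_f,L_f'\|s_t\|\}\le L_2b_\zeta+L_f'b_\zeta\|r_t\| .
\]
Subtracting \eqref{eq:loop} from \eqref{eq:key}, we obtain
\[
\|r_{t+1}-Ar_t\|\le(c_3/c_4-\eta)\|r_t\|+L_2b_\zeta .
\]
Together with \eqref{eq:N} and \eqref{eq:b}, this yields
\begin{align*}
N(r_{t+1})&\le N(r_t)-\eta\sqrt c\,\|r_t\|+\sqrt c\,L_2b_\zeta\\
&\le(1-\eta)N(r_t)+\eta\sqrt{c_1}\,b\le\sqrt{c_1}\,b .
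\end{align*}
Hence $\|e_t\|\le b_x+b$ for all $0\le t\le T$. By \eqref{eq:impl}, $\tau_\alpha\le T$, a contradiction. \qed

\end{document}
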